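\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MSE}{\mathrm{MSE}}

\title{Inverse-MSE consensus from a single variance computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who keep their data private can predict together by scoring each other's models near a test point and pooling their predictions until they agree. Mendler-D\"unner, Guo, Bates and Jordan showed that the resulting weights converge to inverse mean-squared-error (MSE) weights. We give a simpler proof of this theorem. Since squared errors are nonnegative, their sum over the nearest neighbors can be squeezed between their sums over two nonrandom balls. This classical device leaves one thing to compute: the mean and variance of a sum of i.i.d.\ variables. The proof uses no central limit theorem, no conditioning on the sample, and no perturbation theory for Markov chains. It allows the models to be trained on the points that score them, and a short addition gives almost sure convergence.
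\end{abstract}

\section{Introduction}

When several parties hold models for the same regression task, the best way to combine them usually depends on the input. \citet{mendler21} proposed a decentralized way to choose the combination. Each agent scores every model on the $N$ points of her own data that lie closest to the test point. The scores then serve as trust weights in the consensus process of \citet{degroot74}. The main guarantee for this mechanism, their Theorem~3.5, says that the limiting weight of each model is inversely proportional to its MSE at the test point.

The awkward object in the analysis is the set of nearest neighbors. Whether a point belongs to it depends on all the other points, so a score is an average of dependent terms. In this work we prove the theorem without computing any expectation or variance over that set.

\subsection{Our work}

Consider a ball around the test point that is expected to hold $\lambda N$ of an agent's points. It is not random, so a sum over the points inside it is an ordinary i.i.d.\ sum. One application of Chebyshev's inequality shows both that it holds about $\lambda N$ points and that their total squared error is about $\lambda N$ times the MSE. By the first fact, the $N$ nearest neighbors lie between the balls with $\lambda=1-\varepsilon$ and $\lambda=1+\varepsilon$. By the second, their average squared error is close to the MSE. Finally, a consensus weight is an average of trust scores, so it shares their limit.

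Table~\ref{tab:compare} compares the two proofs. The original needs one limit argument to locate the neighbors and a second, under a conditioned law, to average over them. We replace both by Lemma~\ref{lem:ball}. Our proof also covers two steps that the original leaves out. Its only outside tools are Chebyshev's inequality and the triangle inequality.

\begin{table}[ht]
\centering\small
\caption{\emph{(Ingredients of the two proofs).}}
\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
Task & \citet{mendler21} & This work\\
\midrule
Locate the neighbors & binomial tail, central limit theorem & Lemma~\ref{lem:ball}\\
Control the mean & bounds conditional on an event & the same lemma\\
Control the fluctuation & conditional variance bound (asserted) & the same lemma\\
Allow trained models & model treated as a fixed function & triangle inequality\\
Pass from trust to weights & left implicit & $w=wT$\\
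\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

The only earlier proof of the theorem that we know is the original one. Later work applies prediction consensus to collaborative training \citep{fan23} and to classification over networks with a given combination matrix \citep{hu26}, and addresses other questions. Our last step is the observation behind Proposition~3.3 of \citet{mendler21}, which we rederive in one line.

The usual analysis of nearest-neighbor averages first shows that the neighbors approach the test point, as in \citet{cover67}. It then shows that their labels are independent given all the features, and bounds the conditional bias and variance \citep[see][]{biau15}. The original proof can be completed in this way, but it then rests on these three probabilistic facts where ours rests on one. Finer results, such as the functional central limit theorem of \citet{portier21}, use empirical process theory and a positive, continuous feature density.

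Trapping the neighbor radius between two deterministic radii is an old idea, and we do not claim it. \citet{moore77} transferred consistency from fixed-bandwidth density estimates to nearest-neighbor ones, and \citet{collomb80} did so for regression. \citet{burba09} choose the two balls by their mass, as we do. \citet{bouka26} traps the radius with Chebyshev's inequality to avoid conditioning on dependent data. Collomb's general lemma has separate hypotheses on the radius, on the normalizing sums, and on the fixed-radius estimates. Our contribution is to observe that for DeGroot trust scores these reduce to one moment computation, so that no transfer lemma or consistency theorem has to be imported. For almost sure convergence we borrow the geometric subsequences of \citet{etemadi81}.

\section{Preliminaries}

There are $K$ agents and a fixed test point $x'\in\mathbb R^d$. Agent $k$ has a model $f_k$ and a dataset $\mathcal D_k$ of $n_k$ labeled points, and $n=n_1+\dots+n_K$. All balls are closed and centered at $x'$.

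\subsection{Trust scores and consensus weights}

Let $\mathcal D_i(x')$ consist of the $N$ points of $\mathcal D_i$ whose features are nearest to $x'$. Agent $i$ scores model $j$, and sets her trust in it, by
\[
\MSE_{ij}=\frac1N\sum_{(x,y)\in\mathcal D_i(x')}\bigl(y-f_j(x)\bigr)^2,
\qquad
\tau_{ij}=\frac{1/\MSE_{ij}}{\sum_{k}1/\MSE_{ik}}.
\]
Repeated pooling with the stochastic matrix $T=(\tau_{ij})$ leads to the prediction $\sum_j w_jf_j(x')$. Here the \emph{consensus weights} $w$ form the probability vector with $w=wT$. If some score is zero, $T$ and $w$ may be defined arbitrarily; the proof shows that this event has vanishing probability.

\subsection{The large-sample regime}

We let $n\to\infty$ under the following conditions.
\begin{itemize}
\item[(A1)] $\mathcal D_k$ is an i.i.d.\ sample from a law $\mathcal P_k$, and $n_k/n\to c_k>0$. All the $\mathcal P_k$ share one conditional law of $Y$ given $X$. Under each, $\|X-x'\|$ has a continuous distribution function, as it does when $X$ has a density.
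\item[(A2)] Every ball of positive radius has positive mass under each $\mathcal P_k$. For $p=1,\dots,4$, the function $x\mapsto\E[Y^p\mid X=x]$ is finite near $x'$ and continuous at $x'$.
\item[(A3)] On some ball $B$ of positive radius, $\sup_B|f_k-f_k^*|\to0$ in probability, where $f_k^*$ is nonrandom and continuous at $x'$. The models may depend on the data in any way.
\end{itemize}
These conditions hold in the setting of \citet{mendler21}. Appendix~\ref{app:details} spells out the correspondence and shows how to drop the continuity requirement in (A1).

\section{DeGroot aggregation in a large-sample limit}

We first state the one estimate that the argument needs, and then the theorem. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Sums over a ball of given mass}

Fix an agent $i$, and let $(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d.\ from $\mathcal P_i$. For $u\in(0,1)$, let $B_u$ be the smallest ball with $\mathcal P_i(X\in B_u)=u$, which exists by (A1). Its radius is below $\delta$ once $u$ is below the mass of the ball of radius $\delta$. So by (A2), $B_u$ shrinks to $x'$ as $u\to0$. Define
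\[
S_g(m,u)=\sum_{t=1}^m g(Y_t)\,\mathbf 1\{X_t\in B_u\}.
\]

\begin{lemma}[Law of large numbers in a small ball]\label{lem:ball}
Let $g$ be a polynomial of degree at most two. Along any nonrandom sequence of pairs $(m,u)$ with $u\to0$ and $mu\to\infty$,
\[
\frac{S_g(m,u)}{mu}\to\E[g(Y)\mid X=x']\qquad\text{in probability.}
\]
\end{lemma}

With $g=1$ the lemma counts the points in the ball. With $g(y)=(y-a)^2$ it evaluates the squared error of the constant prediction $a$.

\subsection{Convergence of the consensus weights}

\begin{theorem}[Inverse-MSE limit; Theorem 3.5 of \citealp{mendler21}]\label{thm:main}
Assume (A1)--(A3), and let $N=\lceil n^c\rceil$ with $c\in(0,1)$. Put
\[
\MSE_k^*=\E\bigl[(Y-f_k^*(x'))^2\mid X=x'\bigr],
\]
and suppose that these numbers are positive, so that the limit below is defined. Then, for every $k$,
\[
w_k\to w_k^*=\frac{1/\MSE_k^*}{1/\MSE_1^*+\dots+1/\MSE_K^*}\qquad\text{in probability.}
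\]
\end{theorem}

The original statement does not name a mode of convergence, and its proof works in probability. When the datasets grow by adding points, the stronger reading is also true, with no further moment assumptions.

\begin{proposition}[Almost sure limit]\label{prop:as}
In the setting of Theorem~\ref{thm:main}, suppose that each $\mathcal D_k$ consists of the first $n_k$ terms of a fixed i.i.d.\ sequence, and that the convergence in (A3) is almost sure. Then $w\to w^*$ almost surely.
\end{proposition}

\section{Discussion}

The proof of Theorem~\ref{thm:main} uses independence once, to add the variances in Lemma~\ref{lem:ball}. It therefore holds unchanged if each agent's points are only pairwise independent, with any dependence between agents. The conditioning argument does not apply as it stands in that generality, since conditioning on all the features can change the law of the labels. About the neighborhood size, the proof uses only $N\to\infty$ and $N/n\to0$.

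The last step applies to any convex combination of the rows of $T$. Thus a single round of pooling already has the limit $w^*$. The benefit of further rounds that \citet{mendler21} observe in experiments is not visible in this limit, and explaining it calls for a finite-sample analysis.

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
The terms of $S_g(m,u)$ are i.i.d.\ and $B_u$ has mass $u$, so
\begin{equation}\label{eq:moments}
\E\,\frac{S_g(m,u)}{mu}=\E[g(Y)\mid X\in B_u],
\qquad
\operatorname{Var}\frac{S_g(m,u)}{mu}\le\frac{\E[g(Y)^2\mid X\in B_u]}{mu}.
\end{equation}
The two expectations on the right are averages over $B_u$ of $\E[g(Y)\mid X=x]$ and $\E[g(Y)^2\mid X=x]$. By (A2) these functions are continuous at $x'$, so the averages tend to their values at $x'$. Hence the mean tends to the claimed limit and the variance tends to zero. Apply Chebyshev's inequality.
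\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All limits are in probability. Fix $i$ and $j$, put $a=f_j^*(x')$, and write $\mathcal D_i=\{(X_t,Y_t):t\le n_i\}$. For a set $I$ of indices, let
\[
L(I)=\frac1N\sum_{t\in I}\bigl(Y_t-f_j(X_t)\bigr)^2 .
\]
Then $\MSE_{ij}=L(J)$, where $J$ indexes the $N$ nearest neighbors.

First, for fixed $\lambda>0$, put $u=\lambda N/n_i$ and $I_\lambda=\{t\le n_i:X_t\in B_u\}$. We have $u\to0$ and $n_iu=\lambda N\to\infty$. Lemma~\ref{lem:ball}, with $g=1$ and $g(y)=(y-a)^2$, gives
\begin{equation}\label{eq:two}
\frac{|I_\lambda|}{N}\to\lambda,
\qquad
A_\lambda:=\frac1N\sum_{t\in I_\lambda}(Y_t-a)^2\to\lambda\,\MSE_j^*.
\end{equation}
However $f_j$ was trained, the Euclidean triangle inequality gives
\[
\Bigl|\sqrt{L(I_\lambda)}-\sqrt{A_\lambda}\Bigr|
\le\sqrt{|I_\lambda|/N}\;\sup_{B_u}|f_j-a|.
\]
The supremum tends to zero by (A3), because $B_u$ shrinks to $x'$. Thus $L(I_\lambda)\to\lambda\,\MSE_j^*$.

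Next, fix $\varepsilon\in(0,1)$. By \eqref{eq:two}, $|I_{1-\varepsilon}|\le N\le|I_{1+\varepsilon}|$ with probability tending to one. List the points by increasing distance from $x'$. Each of $I_{1-\varepsilon}$, $J$ and $I_{1+\varepsilon}$ is an initial segment of this list, so on that event $I_{1-\varepsilon}\subseteq J\subseteq I_{1+\varepsilon}$. Since squares are nonnegative,
\[
L(I_{1-\varepsilon})\le\MSE_{ij}\le L(I_{1+\varepsilon}).
\]
The outer terms tend to $(1\mp\varepsilon)\MSE_j^*$ and $\varepsilon$ is arbitrary, so $\MSE_{ij}\to\MSE_j^*$.

Lastly, these limits are positive, so $\tau_{ij}\to w_j^*$ for all $i$ and $j$. As $w$ is a probability vector with $w=wT$,
\[
|w_j-w_j^*|=\Bigl|\sum_i w_i(\tau_{ij}-w_j^*)\Bigr|\le\max_i|\tau_{ij}-w_j^*|\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:as}]
It suffices to show that \eqref{eq:two} holds almost surely for each fixed $\lambda$. The rest of the preceding proof then applies to almost every sample path, with $\varepsilon$ rational. Let $g$ be either polynomial used in \eqref{eq:two}, and put $G=\E[g(Y)\mid X=x']$. Since $g\ge0$, the sum $S_g(m,u)$ is nondecreasing in both arguments.

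We have $u=\lambda N/n_i\sim\kappa n_i^{c-1}$, where $\kappa=\lambda c_i^{-c}$. Fix $\rho>1$, and set $m_\ell=\lceil\rho^\ell\rceil$ and $v_\ell=\kappa\rho^{\ell(c-1)}$. Choose $\ell=\ell(n)$ with $\rho^\ell\le n_i<\rho^{\ell+1}$. Then $m_\ell\le n_i\le m_{\ell+1}$ and $\rho^{c-1}v_\ell\le\kappa n_i^{c-1}\le v_\ell$. For large $n$ it follows that $v_\ell/\rho\le u\le\rho v_\ell$, and so
\[
S_g(m_\ell,v_\ell/\rho)\le S_g(n_i,u)\le S_g(m_{\ell+1},\rho v_\ell).
\]
In each outer term the product of the two arguments grows like $\rho^{c\ell}$. The variance bounds in \eqref{eq:moments} are therefore summable in $\ell$. By Chebyshev's inequality and the Borel--Cantelli lemma, each outer term divided by its product tends to $G$ almost surely. The two products enclose $n_iu=\lambda N$, and their ratio tends to $\rho^3$. Hence, almost surely,
\[
\rho^{-3}G\le\liminf_n\frac{S_g(n_i,u)}{\lambda N}\le\limsup_n\frac{S_g(n_i,u)}{\lambda N}\le\rho^3G.
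\]
Let $\rho$ decrease to $1$ along a sequence.
\end{proof}

\section{Details on the assumptions}\label{app:details}

\textit{Moments and models.} \citet{mendler21} assume that the four conditional moments are continuous in a neighborhood of $x'$. They also assume that the models converge uniformly on compact sets to continuous limits. Conditions (A2) and (A3) ask only for local versions of these. We do not use their assumptions that the datasets are independent of each other and have a common support.

\medskip\noindent
\textit{Support.} The original statement asks that $\mathcal P_k$ be ``supported in some ball'' around $x'$. Its proof uses this to mean that all smaller balls have positive mass, which is the first part of (A2). Mere containment of the support in a ball would not suffice. For example, let $X$ be uniform on $[1,2]$, let $Y\mid X=x$ be $\mathcal N(x,1)$, and take $f_1\equiv0$, $f_2\equiv1$ and $x'=0$. Then $w^*=(2/3,1/3)$. But the neighbors of $0$ are the neighbors of $1$, so Theorem~\ref{thm:main} at the point $1$ gives $w\to(1/3,2/3)$.

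\medskip\noindent
\textit{Ties.} The original takes the laws to be continuous and specifies no rule for ties in distance. Condition (A1) reflects this. Theorem~\ref{thm:main} remains true without any continuity of the feature law if ties are broken at random or by index.

For random tie-breaking, give each point an independent uniform mark $V_t\in[0,1]$. Order the points lexicographically by $(\|X_t-x'\|,V_t)$. Write $D=\|X-x'\|$. Given $u$, let $r$ be the least number with $\mathcal P_i(D\le r)\ge u$, and choose $q\in[0,1]$ with $\mathcal P_i(D<r)+q\,\mathcal P_i(D=r)=u$. Replace the event $\{X\in B_u\}$ throughout by
\[
\{D<r\}\cup\{D=r,\ V\le q\}.
\]
This event has probability $u$ and selects an initial segment of the ordering, and $r\to0$ as $u\to0$. The marks do not change the conditional law of $Y$. The proofs of Lemma~\ref{lem:ball} and Theorem~\ref{thm:main} use nothing else about the balls, so they apply unchanged.

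For tie-breaking by index, relabel the marked points in increasing order of their marks, and train the models on the relabeled data. The marks are independent of the data, so the relabeled sample is again i.i.d.\ from $\mathcal P_i$. On it, the index rule selects exactly the points that the marks select. The previous case therefore applies.

\end{document}
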